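# Margin Losses that Boost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boosting by gradient descent on a smooth decreasing margin loss, convex or not, and characterise the losses for which it has the boosting property. The question was raised by Duffy and Helmbold (1999). Under mild regularity conditions, we show that a loss boosts if and only if it is unbounded. It boosts in polynomially many rounds if and only if it grows at least like a power of the negative margin. We also characterise the losses that attain the logarithmic rate of AdaBoost. We derive an exact formula for the worst-case number of rounds in the limit of small edge, and use it to show that the exponential loss is the unique best loss in a precise sense. Finally, we show that with edge $\gamma$ the logistic loss needs $\Theta(1/(\epsilon\gamma^2))$ rounds to reach error $\epsilon$, which is exponentially worse in $\epsilon$ than AdaBoost.

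## 1 Introduction

A *weak learner* is a procedure which, given any weighting of a labelled sample, returns a classifier that does slightly better than chance. A *booster* calls a weak learner repeatedly and combines the answers into a classifier of arbitrarily small error. A *potential* is a decreasing loss function of the margin. Every potential defines a candidate booster: weight each example by the slope of the potential at its margin, ask for a weak classifier, and add it to the vote with a coefficient found by line search. In this paper we determine which potentials really boost and how many rounds they need.

The exponential potential gives AdaBoost (Freund and Schapire, 1997), which reaches error $\epsilon$ from classifiers of edge $\gamma$ in $O(\gamma^{-2}\ln(1/\epsilon))$ rounds. Once AdaBoost was recognised as gradient descent, many other potentials came into use (Mason et al., 1999; Friedman et al., 2000; Friedman, 2001). Duffy and Helmbold (1999) asked which of them retain the boosting property. They gave conditions that guarantee it, which cover the logistic potential, and other conditions that rule it out, which cover the sigmoid. The two sets of conditions do not meet.

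Later work has concentrated on upper bounds for convex potentials. Telgarsky (2012) proved an $O(\ln(1/\epsilon))$ rate under weak learnability for a family that includes the logistic potential, but in the logistic case the constant depends on the sample. His $\Omega(1/\epsilon)$ lower bound for that potential concerns an instance that is not weakly learnable. The bounds that do not depend on the sample are polynomial. They include $O(1/(\epsilon\gamma^2))$ for logistic weights (Bradley and Schapire, 2007) and $O(1/(\epsilon^2\gamma^2))$ for a large class of proper losses with their canonical links (Mansour et al., 2022). These results leave open whether the polynomial dependence on $1/\epsilon$ is real, and where the boundary of boosting lies among non-convex potentials.

In §2 we define potentials and runs of the algorithm, and record two facts about a single round.

In §3 we characterise the potentials that boost and those that boost in polynomially many rounds (Theorem 5). Both answers depend only on the growth of the potential at negative margins. Neither convexity nor the rate of decay at positive margins plays any role.

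In §4 we compute the worst-case number of rounds, including its leading constant, as $\gamma\to0$ (Theorem 9).

In §5 we use this formula to characterise the potentials with a logarithmic rate and to show that the exponential potential is the only best one (Theorem 11).

In §6 we determine the rate of the logistic potential for all small $\epsilon$ and $\gamma$ (Theorem 13), and show how a change of link function improves it. We conclude in §7.

## 2 Potentials and Runs

### 2.1 Potentials

**Definition 1.** A *potential* is a three times continuously differentiable function $\phi\colon\mathbb R\to(0,\infty)$, with *weight function* $g:=-\phi'$, such that:

- **(P1)** $g>0$ everywhere, $\phi(0)=1$, and $\phi(z)\to0$ as $z\to\infty$;
- **(P2)** $|\phi''|\le K(1+\phi)$ and $|\phi'''|\le K(1+\phi)$ for some constant $K$;
- **(P3)** $g$ is monotone near $+\infty$ and near $-\infty$.

Multiplying $\phi$ by a positive constant does not change the algorithm, so we ignore the normalisation $\phi(0)=1$ in examples. Since $\phi''$ and $\phi'''$ are bounded on $[0,\infty)$ and $\phi\to0$, Taylor's theorem shows that $g$ and $\phi''$ also tend to $0$ at $+\infty$. Table 1 lists some potentials together with our conclusions about them.

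| $\phi(z)$ | Convex | Boosts | Polynomial | Logarithmic |
|---|---|---|---|---|
| $e^{-z}$ | yes | yes | yes | yes |
| $\ell(z):=\ln(1+e^{-z})$ | yes | yes | yes | no |
| $\sqrt{1+z^2}-z$ | yes | yes | yes | no |
| $\sqrt{1+\ell(z)}-1$ | no | yes | yes | no |
| $\ln(1+\ell(z))$ | no | yes | no | no |
| $\ell(z)/(1+\ell(z))$ | no | no | no | no |
| $1-\tanh z$ | no | no | no | no |

*Table 1: Some potentials and their boosting properties.*

### 2.2 Runs and Rates

A *sample* is a finite probability space. The state of the algorithm is the random variable $Z$ giving the margin of each example. Its potential, weight, curvature and error are
$$L(Z):=\mathbb E\phi(Z),\qquad W(Z):=\mathbb E g(Z),\qquad C(Z):=\mathbb E\phi''(Z),\qquad \operatorname{err}(Z):=\mathbb P(Z\le0).$$
We drop the argument when it is clear. Note that $\operatorname{err}(Z)\le L(Z)$.

We identify a classifier with the variable $h$ that is $+1$ where it is right and $-1$ where it is wrong. Its *edge* at $Z$ is $\mathbb E[g(Z)h]/W(Z)$. Thus edge $\gamma$ means weighted error $(1-\gamma)/2$.

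A *$\gamma$-run* starts at $Z=0$. In each round the weak learner supplies any $h$ with edge at least $\gamma$. The algorithm descends along
$$\Lambda(\alpha):=L(Z+\alpha h)$$
to the first $\alpha^*>0$ at which $\Lambda'(\alpha^*)=0$, and replaces $Z$ by $Z+\alpha^*h$. For convex $\phi$ this is exact line search. Observe that $L\le1$ throughout a run, and that
$$\Lambda'(0)\le-\gamma W(Z),\qquad \Lambda''(\alpha)=C(Z+\alpha h).$$
If $\Lambda'$ has no zero then the step is infinite and the vote equals $h$ from then on. For unbounded $\phi$ this happens only when $h$ makes no mistakes.

Throughout, $\epsilon\in(0,\frac13)$ and $\gamma\in(0,1)$. Let $T(\epsilon,\gamma)$ be the supremum, over all samples and all $\gamma$-runs, of the number of rounds until the error is first at most $\epsilon$.

**Definition 2.** A potential *boosts* if $T(\epsilon,\gamma)<\infty$ for all $\epsilon,\gamma$. It is *polynomial* if $T(\epsilon,\gamma)\le M(\epsilon\gamma)^{-M}$ for some constant $M$. It is *logarithmic* if $T(\epsilon,\gamma)\le M\gamma^{-2}\ln(1/\epsilon)$ for some constant $M$.

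The bounds may not depend on the sample. Such bounds lead to PAC guarantees by the usual generalisation arguments (Schapire and Freund, 2012, Chapter 4).

In lower bounds we regard the weak learner as an adversary who moves each example *up* or *down*, as in the games of Freund (1995) and Schapire (2001). The adversary may at any time split an example into copies that share its mass. This is legitimate because finitely many rounds can be replayed on the final, subdivided sample.

### 2.3 A Single Round

The first lemma is the standard descent estimate.

**Lemma 3.** *Consider a round of a $\gamma$-run with finite step $\alpha^*$. Then $|\Lambda''|,|\Lambda'''|\le2K$ on $[0,\alpha^*]$. If $D>0$ and $\Lambda''\le D$ on $[0,\min(\alpha^*,\gamma W/D)]$, then the round lowers $L$ by at least $\gamma^2W^2/(2D)$.*

**Proof.** On $[0,\alpha^*]$ we have $\Lambda\le1$, so the first claim follows from (P2). On the second interval $\Lambda'(\alpha)\le-\gamma W+D\alpha$. Hence $\alpha^*\ge\gamma W/D$, and integrating up to $\gamma W/D$ gives the second claim. ∎

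The second lemma provides a starting point for our lower bounds.

**Lemma 4.** *If $g(-\alpha)\le g(\alpha)$ for all $\alpha>0$, then $\phi$ is bounded and $T(\epsilon,\gamma)=\infty$ for all $\gamma\le\frac13$. Otherwise some first round, of positive edge, leads to margins $Z_*$ with*
$$\mathbb P(Z_*<0)>\tfrac13\qquad\text{and}\qquad C(Z_*)>0.$$
*If $\phi''(0)>0$ then $L(Z_*)$ can be made arbitrarily close to $1$.*

**Proof.** Let the first classifier be wrong on mass $q<\frac12$, so that its edge is $1-2q$. With $r(\alpha):=g(-\alpha)/g(\alpha)$ and $\rho:=(1-q)/q$,
$$\Lambda'(\alpha)=q\,g(\alpha)\,(r(\alpha)-\rho).$$
If $r\le1$ on $(0,\infty)$ then $\phi\le2$, and $q=\frac13$ gives an infinite step and error $\frac13$.

Otherwise, by Sard's theorem, we may choose $\rho\in(1,2)$ to be a regular value of $r$ that is attained on $(0,\infty)$. Then $q>\frac13$. As $r(0)=1$, the first solution of $r(\alpha^*)=\rho$ has $r'(\alpha^*)>0$, so $C(Z_*)=\Lambda''(\alpha^*)>0$. If $\phi''(0)>0$ then $r'(0)>0$, and $\alpha^*\to0$ as $\rho\downarrow1$. ∎

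## 3 Potentials that Boost

The main result of this section is the following characterisation.

**Theorem 5.** *Let $\phi$ be a potential.*

1. *It boosts if and only if it is unbounded.*
2. *It is polynomial if and only if $\displaystyle\liminf_{s\to\infty}\frac{\ln\phi(-s)}{\ln s}>0$.*

### 3.1 Sufficiency

Suppose $\phi$ is unbounded. Define $s_\epsilon$ by $\phi(-s_\epsilon)=2/\epsilon$, and let $w_\epsilon:=\frac\epsilon2\min_{[-s_\epsilon,0]}g$. If $L(Z)\le1$ then Markov's inequality gives $\mathbb P(Z<-s_\epsilon)\le\epsilon/2$. Hence
$$L(Z)\le1\ \text{ and }\ \operatorname{err}(Z)>\epsilon\quad\Longrightarrow\quad W(Z)\ge w_\epsilon. \tag{1}$$
Lemma 3 with $D=2K$ now gives
$$T(\epsilon,\gamma)\le1+\frac{4K}{\gamma^2w_\epsilon^2},$$
so $\phi$ boosts.

Suppose further that the growth condition in part 2 holds, so that $s_\epsilon$ is bounded by a polynomial in $1/\epsilon$. If $g$ is bounded away from zero on $(-\infty,0]$ then $w_\epsilon\ge c\epsilon$ for some $c>0$. Otherwise, by (P3), $g(-s)$ eventually decreases to zero. For small $\epsilon$ the minimum in the definition of $w_\epsilon$ is then $g(-s_\epsilon)$, and
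$$g(-s_\epsilon)\,s_{\epsilon/2}\ \ge\ \phi(-s_{\epsilon/2})-\phi(-s_\epsilon)\ =\ 2/\epsilon .$$
Thus $w_\epsilon\ge1/s_{\epsilon/2}$. In both cases $\phi$ is polynomial.

### 3.2 Parcels and Brakes

For necessity the adversary has to control the line search. Fix margins $Z$ that a run has reached, and put
$$G(x):=\mathbb E g(Z+x).$$
A *parcel* of mass $m$ at position $x$ is a part of the sample, of mass $m$, on which the margins are distributed as $Z+x$. Its weight is $mG(x)$. Initially the whole sample is a parcel at position $0$. Any parcel can be divided by splitting all its examples in the same proportion.

Suppose $G$ is strictly decreasing on $[-d_0,d_0]$. A *brake* of mass $m$ consists of two parcels of mass $m/2$ at positions $\pm d$, where $0\le d\le d_0$. In each round the adversary moves the lower half up and the upper half down.

**Lemma 6.** *Consider a round with a brake of mass $m$. Among the examples outside the brake, let $I(\alpha)$ be the weight moving up minus the weight moving down, evaluated after a step $\alpha$. Suppose that*
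$$0<I(\alpha)<\frac m2\big(G(-d_0)-G(d_0)\big)\qquad\text{for all }\alpha\in[0,2d_0].$$
*Then the edge is at least $I(0)/W$, the step is at most $2d_0$, and the two halves again form a brake after the round.*

**Proof.** We have
$$-\Lambda'(\alpha)=I(\alpha)+\frac m2\big(G(\alpha-d)-G(d-\alpha)\big).$$
This is at least $I(\alpha)>0$ for $\alpha\le d$, and it is negative at $\alpha=d+d_0$. So $\alpha^*\in(d,d+d_0)$, and the halves finish at $\pm(\alpha^*-d)$. ∎

### 3.3 Necessity

Like Duffy and Helmbold (1999), we sacrifice part of the sample by misclassifying it in every round. The difficulty is that the sacrificed examples may weigh far more than well classified ones. We therefore keep turning a small fraction of them around. On their way back these pass through the region where $g$ is large, and so supply the edge.

**Theorem 7.** *Suppose $g(z)\to0$ as $z\to-\infty$. There are constants $c,A>0$ such that for every integer $N\ge1$,*
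$$T(\epsilon_N,\epsilon_N)>N,\qquad\text{where }\ \epsilon_N:=c\,\phi(-N)^{-A}.$$

**Proof.** In the first case of Lemma 4 there is nothing to prove. So we play the first round given by that lemma and use parcels based on $Z_*$. Since $G'(0)=-C(Z_*)<0$, we can fix $d_0\le\frac12$ such that $G$ is strictly decreasing on $[-d_0,d_0]$. Put $b:=\frac12(G(-d_0)-G(d_0))$. By (P3), $G$ eventually decreases to zero in both directions.

*A regular majorant.* For $s\ge0$ let $\bar G(s):=\sup_{|x|\ge s}G(x)$, and define
$$k(s):=\frac{\bar G(0)+2\int_0^s(1+y)\bar G(y)\,dy}{(1+s)^2},\qquad Q(s):=1+\int_0^sk(y)\,dy .$$
The value $k(s)$ is a weighted average of $\bar G$ over $[0,s]$, and $k'=2(\bar G-k)/(1+s)$. Hence
$$k\ge\bar G,\qquad -\frac{2k(s)}{1+s}\le k'(s)\le0,\qquad (1+s)^2k(s)\text{ is non-decreasing}. \tag{2}$$
In particular $k(s/2)\le4k(s)$. Also $Q$ is concave, so $Q(s)\le4Q(s/4)$.

Let $G_-(x)$ and $G_+(x)$ be the minimum and maximum of $G$ on $[x-2,x+2]$. There is a constant $M$ such that, for all $x$ and all $s\ge1$,
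$$G_+(x)\le Mk(|x|),\qquad \int_0^\infty G_+\le M,\qquad Q(s)\le M\int_{-s}^sG_-,\qquad Q(s)\le M\phi(-s). \tag{3}$$
We check these in turn.

- The first follows from (2).
- The second holds because $G_+(x)=G(x-2)$ for large $x$, and $\int_0^\infty G=L(Z_*)$.
- For the third, Fubini's theorem gives $Q(s)\le1+\bar G(0)+2\int_0^s\bar G$. Moreover $\bar G(x+2)\le G_-(x)+G_-(-x)$ for large $x$, and additive constants are absorbed because $\int_{-1}^1G_->0$.
- The fourth follows from the third after enlarging $M$, since $\int_{-s}^sG\le\mathbb E\phi(Z_*-s)\le\phi(-s)+\|g\|_\infty\max|Z_*|$ and $\phi(-s)\ge1$.

*The strategy.* Let *time* be the sum of the steps taken after the first round. Set $A:=4M$. We will choose a large $\tau\ge1/k(0)$ and a small $\nu>0$. Put $\nu':=2\nu k(0)/G_-(0)$ and $m_0:=1-\nu-\nu'$, and assume $m_0\ge\frac12$. Divide the sample into three parts.

- The *starter* has mass $\nu'$ and always moves up.
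- The *sinker* has initial mass $\nu$ and always moves down. At the start of a round at time $\sigma$, its mass is cut to $f(\sigma):=\nu Q(\sigma)^{-A}$.
- The *brake* has initial mass $m_0$. At the start of a round at time $\sigma$, its mass is cut to $m(\sigma):=m_0\min(1,\tau k(\sigma))$, equally from both halves.

All mass that is cut off moves up in that round and every later round.

We show by induction that Lemma 6 applies in every round. Consider a round starting at time $\sigma$, all earlier steps having been at most $2d_0\le1$, and let $\alpha\in[0,1]$. For $u\le\sigma$, let $\hat u\in[u,u+1]$ be the first time, not before $u$, at which a round starts.

The mass $|f'(u)|\,du$ leaves the sinker at time $\hat u$. After the step $\alpha$ it is at $\sigma+\alpha-2\hat u$, which is within $2$ of $\sigma-2u$. Likewise the mass $|m'(u)|\,du$ that has left the brake is within $2$ of $\sigma-u$.

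*Lower bound on $I$.* The sinker has weight $f(\sigma)G(-\sigma-\alpha)\le f(\sigma)k(\sigma)$. The function $|f'|=Afk/Q$ is non-increasing. So for $\sigma\ge1$, by (3), the mass that has left the sinker has weight at least
$$|f'(\sigma)|\int_0^\sigma G_-(\sigma-2u)\,du\ \ge\ \frac{A}{2M}f(\sigma)k(\sigma)\ =\ 2f(\sigma)k(\sigma).$$
For $\sigma<1$ the starter has weight at least $\nu'G_-(0)\ge2f(\sigma)k(\sigma)$. In both cases
$$I(\alpha)\ge f(\sigma)k(\sigma)>0. \tag{4}$$

*Upper bound on $I$.* First consider the mass that has left the brake. There is none unless $\tau k(\sigma)<1$. In that case $m(\sigma)=m_0\tau k(\sigma)$, and $1+\sigma>\sqrt{\tau k(0)}$ by (2).

The part with $u\le\sigma/2$ has weight at most $4Mm_0k(\sigma)=4Mm(\sigma)/\tau$. For $u\ge\sigma/2$, (2) gives $|m'(u)|\le16m(\sigma)/(1+\sigma)$, so this part has weight at most $16Mm(\sigma)/\sqrt{\tau k(0)}$. We fix $\tau$ so large that the sum of the two bounds is at most $b\,m(\sigma)/3$.

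Next consider the mass that has left the sinker. The part with $u\le\sigma/4$ has weight at most $4M\nu k(\sigma)$. For $u\ge\sigma/4$ we have $|f'(u)|\le64A\nu k(\sigma)/Q(\sigma)$, while
$$\int_0^\sigma G_+(\sigma-2u)\,du\le MQ(\sigma).$$
So this part has weight at most $64AM\nu k(\sigma)$. The starter has weight at most $\nu'k(\sigma)$. Since $k(\sigma)\le2k(0)m(\sigma)$, we can fix $\nu$ so small that these three weights sum to at most $b\,m(\sigma)/3$.

Thus $0<I(\alpha)<b\,m(\sigma)$, and Lemma 6 completes the induction.

*Edge and error.* The bounds above and $m\le\tau k$ show that the total weight at the start of the round is at most $M'k(\sigma)$, for a constant $M'$. By (4) the edge is at least $f(\sigma)/M'$. More than a third of the sinker has negative margin, so the error after the round exceeds $f(\sigma)/3$.

In the first $N$ of these rounds $\sigma\le N$, so $f(\sigma)\ge\nu(M\phi(-N))^{-A}$ by (3). The opening round has a fixed positive edge. The theorem follows for $c$ small enough. ∎

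**Proof of Theorem 5.** Sufficiency was shown in §3.1. If either condition fails then $\phi$ does not grow linearly, so (P3) gives $g(z)\to0$ as $z\to-\infty$, and Theorem 7 applies.

If $\phi$ is bounded then $\epsilon_0:=\inf_N\epsilon_N$ is positive, and $T(\epsilon_0,\epsilon_0)=\infty$. If the limit inferior in part 2 is zero, then $1/\epsilon_N=N^{o(1)}$ along a subsequence. The bound $T(\epsilon_N,\epsilon_N)>N$ then excludes a polynomial rate. ∎

The brake was needed only to keep the steps short. Taking $Z_*=0$ and giving the brake's mass to the starter, the derivation of (4) shows that the weight moving up is at least twice the weight moving down. This covers fixed learning rates.

**Corollary 8.** *Suppose $\phi$ is bounded and the line search is replaced by any rule whose steps lie in $(0,1]$. Then a weak learner with edge at least $\frac13$ can keep the error above a positive constant for arbitrarily many rounds.*

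## 4 The Rate of a Potential

When $C>0$, a round with small edge $\gamma$ has a step of about $\gamma W/C$ and lowers $L$ by about $\gamma^2W^2/(2C)$. Margins therefore move much faster than the potential falls. This suggests that, at each level of the potential, the adversary can steer to whichever distribution of margins makes progress slowest. Accordingly, for $u\in(0,1]$, define
$$F(Z):=\frac{2C(Z)}{W(Z)^2},\qquad H_\epsilon(u):=\sup\{F(Z): L(Z)=u,\ \operatorname{err}(Z)>\epsilon,\ C(Z)>0\}.$$
The supremum is over finitely valued $Z$, and $\sup\emptyset:=0$. The *rate* of $\phi$ is
$$R(\epsilon):=\int_\epsilon^1H_\epsilon(u)\,du .$$

Let $\phi$ be unbounded. Then $H_\epsilon$ vanishes on $(0,\epsilon]$, and $H_\epsilon\le4K/w_\epsilon^2$ by (1). For each $y\ge0$, the laws with $\operatorname{err}>\epsilon$ and $2C>yW^2$ form a convex set. Hence $\{H_\epsilon>y\}$ is an interval, and $H_\epsilon$ is Riemann integrable.

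**Theorem 9.** *Let $\phi$ be an unbounded potential and let $Z_*$ be as in Lemma 4. Then*
$$\int_0^{L(Z_*)}H_\epsilon(u)\,du\ \le\ \liminf_{\gamma\to0}\gamma^2T(\epsilon,\gamma)\ \le\ \limsup_{\gamma\to0}\gamma^2T(\epsilon,\gamma)\ \le\ R(\epsilon).$$
*In particular, if $\phi''(0)>0$ then $\displaystyle\lim_{\gamma\to0}\gamma^2T(\epsilon,\gamma)=R(\epsilon)$.*

The lower bound rests on the following lemma, which says that the adversary can make the run follow a prescribed path.

**Lemma 10.** *Let $\zeta(u)$, for $u\in[u_-,u_+]$, be a Lipschitz path of margins on a fixed sample, with $L(\zeta(u))=u$ and $C(\zeta(u))>0$. Let $\eta>0$. As $\gamma\to0$, a run that is at $\zeta(u_+)$ can be continued, with edge exactly $\gamma$, for*
$$\gamma^{-2}\Big(\int_{u_-}^{u_+}F(\zeta(u))\,du-o(1)\Big)$$
*rounds, after each of which $|Z-\zeta(L(Z))|\le2\eta$ on every example.*

**Proof.** Constants in $O(\cdot)$ depend only on $\phi$, $\zeta$ and $\eta$. Write $u=L(Z)$ and $e=Z-\zeta(u)$. We maintain the invariant
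$$|e|\le2\eta,\qquad \mathbb Ee^2\le\gamma^{2/3}. \tag{5}$$
Under (5) all margins lie in a fixed compact interval. The values $W(Z)$ and $C(Z)$ are within $O(\gamma^{1/3})$ of their values at $\zeta(u)$, so both are bounded away from $0$ and $\infty$.

Define
$$v:=\begin{cases}-\operatorname{sign}(e),&|e|>\eta,\\ \theta-e/(2\eta),&|e|\le\eta,\end{cases}$$
where the number $\theta$ solves $\mathbb E[g(Z)v]=\gamma W$. Since $\mathbb E\phi(Z)=\mathbb E\phi(\zeta(u))$, Taylor's theorem gives $\mathbb E[g(Z)e]=O(\gamma^{2/3})$. Chebyshev's inequality gives $\mathbb P(|e|>\eta)=O(\gamma^{2/3})$. The equation for $\theta$ therefore reads
$$\theta\,\big(W+O(\gamma^{2/3})\big)+O(\gamma^{2/3})=\gamma W .$$
Hence $\theta=O(\gamma^{2/3})$, and $|v|\le1$ for small $\gamma$.

Split every example, moving a fraction $(1+v)/2$ of it up and the rest down. The resulting $h$ has edge $\gamma$. As $\Lambda'(\alpha)=-\gamma W+C\alpha+O(\alpha^2)$,
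$$\alpha^*=\gamma W/C+O(\gamma^2),\qquad \Lambda(0)-\Lambda(\alpha^*)=\frac{\gamma^2\,(1+O(\gamma^{1/3}))}{F(\zeta(u))}. \tag{6}$$
We stop if this round would take $L$ below $u_-$. Otherwise, since $\zeta$ is Lipschitz, the new deviation is $e'=e+\alpha^*h+O(\gamma^2)$.

Where $|e|>\eta$, the example moves towards the path by a distance of order $\gamma$, so $|e'|\le|e|$. Elsewhere $|e'|\le\eta+O(\gamma)$. Thus $|e'|\le2\eta$.

The inequality $ev\le|\theta||e|-e^2/(2\eta)$ holds on every example, and $|\theta|\,\mathbb E|e|=O(\gamma)$. Hence, for small $\gamma$,
$$\mathbb Ee'^2=\mathbb Ee^2+2\alpha^*\mathbb E[ev]+O(\gamma^2)\le(1-\alpha^*/\eta)\,\gamma^{2/3}+O(\gamma^2)\le\gamma^{2/3}.$$
So (5) persists. By (6), $\gamma^2$ times the number of rounds is, up to $o(1)$, a Riemann sum for $\int F(\zeta(u))\,du$ with mesh $O(\gamma^2)$. ∎

**Proof of Theorem 9.** *Upper bound.* Fix $\eta>0$. Consider a round with finite step that starts at $Z$, where $L(Z)=u$ and $\operatorname{err}(Z)>\epsilon$. Put
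$$D:=\max(C,0)+\eta W^2/2 .$$
By (1), $\gamma W/D\le2\gamma/(\eta w_\epsilon)$. On the interval in Lemma 3 we therefore have $\Lambda''\le C+4K\gamma/(\eta w_\epsilon)$. This is at most $D$ once $8K\gamma\le\eta^2w_\epsilon^3$. So the round lowers $L$ by at least
$$\delta(u):=\frac{\gamma^2}{H_\epsilon(u)+\eta}.$$
Suppose there are $n$ such rounds, starting at levels $u_1,\dots,u_n$. The intervals $(u_t-\delta(u_t),u_t]$ are disjoint and have length at most $\gamma^2/\eta$. Also
$$n\gamma^2=\sum_t(H_\epsilon(u_t)+\eta)\,\delta(u_t).$$
This is part of a Riemann sum for $H_\epsilon+\eta$ on $[0,1]$, so it is at most $R(\epsilon)+\eta+o(1)$, uniformly over runs. An infinite step ends the run with error zero and adds only one round. Now let $\eta\to0$.

*Lower bound.* Put $Z_0:=Z_*$ and $u_0:=L(Z_*)$. We may assume $\int_0^{u_0}H_\epsilon>0$. Take a fine grid in $(0,u_0)$. The grid points with $H_\epsilon>0$ are consecutive; call them $u_1>\dots>u_J$. Choose $Z_j$ nearly attaining $H_\epsilon(u_j)$. By Riemann integrability,
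$$\Sigma:=\sum_{j=1}^J(u_{j-1}-u_j)\min\{F(Z_{j-1}),F(Z_j)\}$$
can be made at least $\int_0^{u_0}H_\epsilon$ minus any prescribed positive amount.

Shift $Z_1,\dots,Z_J$ slightly down and redefine $u_j:=L(Z_j)$. This changes $\Sigma$ as little as we please. There is now an $\eta>0$ with $\mathbb P(Z_j<-3\eta)>\epsilon$ for all $j=0,\dots,J$.

For $u=(1-s)u_{j-1}+su_j$ with $s\in[0,1]$, let $\mu_u$ be the corresponding mixture of the laws of $Z_{j-1}$ and $Z_j$. It has potential $u$. By the convexity noted before the theorem, $F(\mu_u)\ge\min\{F(Z_{j-1}),F(Z_j)\}>0$.

It remains to turn this path of laws into a path of margins. Realise all the $Z_j$ on one product sample, and divide that sample into $n$ equal copies. On copy $i$ put
$$\tilde\zeta(u):=Z_{j-1}+\min\{1,\max\{0,ns-i+1\}\}\,(Z_j-Z_{j-1}).$$
Thus the copies pass from $Z_{j-1}$ to $Z_j$ one at a time. The path is Lipschitz and takes values in a compact interval that does not depend on $n$. Its law is within $1/n$ of $\mu_u$ in total variation. Hence $L(\tilde\zeta(u))=u+O(1/n)$.

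Since $g$ is bounded away from zero on compact sets, there is a Lipschitz shift $x(u)=O(1/n)$, with $x(u_0)=0$, such that $\zeta(u):=\tilde\zeta(u)+x(u)$ has potential exactly $u$. For large $n$,
$$C(\zeta(u))>0,\qquad \mathbb P(\zeta(u)<-2\eta)>\epsilon,\qquad \int_{u_J}^{u_0}F(\zeta(u))\,du\ge\Sigma-O(1/n).$$
Play the first round of Lemma 4 and then apply Lemma 10. The error stays above $\epsilon$ throughout, which proves the lower bound. The final assertion follows by letting $L(Z_*)\to1$. ∎

## 5 The "Best" Potential

In bounding $H_\epsilon$ from below we may use finitely supported measures $\mu$ of total mass less than one. To see this, put the missing mass at a point $z\to+\infty$, where $\phi$, $g$ and $\phi''$ vanish. Rescaling $\mu$ by a factor that tends to $1$ keeps the potential fixed.

We will also need
$$\lambda:=g/\phi,\qquad \chi:=\phi''/\phi=\lambda^2-\lambda',$$
and a consequence of Ekeland's (1974) variational principle. If a $C^1$ function on $\mathbb R$ approaches its finite infimum or supremum along a sequence $y_n$, then it also does so along a sequence $z_n$ with $z_n-y_n\to0$ on which its derivative tends to $0$.

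Define
$$\kappa(\phi):=\sup_Z\frac{2L(Z)C(Z)}{W(Z)^2}=\sup_Y\frac{2\,\mathbb E\chi(Y)}{(\mathbb E\lambda(Y))^2}. \tag{7}$$
Both suprema are over finitely valued variables. They agree because we may reweight the law of $Z$ by $\phi$ to obtain that of $Y$.

**Theorem 11.** *For every unbounded potential,*
$$\lim_{\epsilon\to0}\ \limsup_{\gamma\to0}\ \frac{\gamma^2T(\epsilon,\gamma)}{\ln(1/\epsilon)}=\kappa(\phi)\in[2,\infty], \tag{8}$$
*and likewise with $\liminf$ in place of $\limsup$. We have $\kappa(\phi)=2$ if and only if $\phi(z)=e^{-az}$ for some $a>0$. Furthermore, a potential is logarithmic if and only if there are constants $c,M>0$ such that*
$$-\phi'\ge c\,\phi\qquad\text{and}\qquad\phi''\le M\phi\qquad\text{on }\mathbb R. \tag{9}$$

The inequalities (9) are global versions of the assumptions of Telgarsky (2012), and their sufficiency follows his argument. The new part of the last assertion is their necessity.

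**Proof.** Since $H_\epsilon(u)\le\kappa/u$, we have $R(\epsilon)\le\kappa\ln(1/\epsilon)$. Conversely, let $0<\kappa'<\kappa$ and pick $Z$ with $L(Z)F(Z)>\kappa'$. For $B\epsilon\le u\le\min\{L(Z_*),L(Z)/3\}$, where $B>2$, the measure
$$2\epsilon\,\delta_0+\frac{u-2\epsilon}{L(Z)}\,\operatorname{law}(Z)$$
has mass at most one, potential $u$ and error above $\epsilon$. The ratio $2LC/W^2$ is unchanged by scaling a measure. So for a large enough constant $B$, we have $H_\epsilon(u)\ge\kappa'/u$ on this range. Theorem 9 now gives the limit in (8).

Suppose $\kappa<\infty$. By (P1) there is a point $z_1$ with $\chi(z_1)>0$. In (7), let $Y=z$ with probability $1/(1+\lambda(z))$ and $Y=z_1$ otherwise. This gives
$$2\chi(z)\le\kappa\,(1+\lambda(z_1))^2\,(1+\lambda(z)).$$
So $\lambda'=\lambda^2-\chi\ge\lambda^2/2$ wherever $\lambda$ exceeds some constant. If $\lambda$ ever exceeded that constant, it would become infinite at a finite point. Hence $\lambda$ is bounded, and $\chi$ is bounded above.

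Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\lambda$. Along suitable sequences, $(\lambda,\chi)$ tends to $(\lambda_-,\lambda_-^2)$ and to $(\lambda_+,\lambda_+^2)$. Two-point laws in (7) therefore give
$$\kappa\ \ge\ 2\,\frac{t\lambda_+^2+(1-t)\lambda_-^2}{(t\lambda_++(1-t)\lambda_-)^2}\qquad\text{for all }t\in(0,1).$$
Letting $t\to0$ shows that $\lambda_->0$, so (9) holds. Taking $t=\frac12$ shows that $\kappa\ge2$, with strict inequality unless $\lambda$ is constant. If $\lambda$ is constant then $\phi$ is exponential and $\kappa=2$.

A logarithmic potential is unbounded by Theorem 5. It then has $\kappa<\infty$ by (8), and so satisfies (9).

Conversely, (9) implies that $\phi$ is unbounded, that $W\ge cL$, and that $\Lambda''\le M\Lambda\le ML$ on $[0,\alpha^*]$. By Lemma 3, each round multiplies $L$ by at most $1-c^2\gamma^2/(2M)$. Since $\operatorname{err}\le L$, the potential is logarithmic. ∎

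Potentials that grow less than exponentially miss the logarithmic rate by a wide margin.

**Corollary 12.** *Suppose $\phi$ is unbounded and $\liminf_{z\to-\infty}g(z)/\phi(z)=0$. This holds, for example, if $\ln\phi(-s)=o(s)$. Then there is a $c>0$ such that, for all small $\epsilon$,*
$$\liminf_{\gamma\to0}\gamma^2T(\epsilon,\gamma)\ge c/\epsilon .$$

**Proof.** Choose $y_n\to-\infty$ along which $\lambda$ and $\chi$ tend to $0$. Choose $z_1$ with $\phi''(z_1)>0$, and $B>0$ with $2\phi''(0)+B\phi''(z_1)\ge1$. For $u\in[L(Z_*)/2,L(Z_*)]$, take the measure $2\epsilon\delta_0+B\epsilon\delta_{z_1}$ and add an atom at $y_n$ that brings the potential to $u$.

The mass, weight and curvature of this atom all vanish as $n\to\infty$. In the limit $C\ge\epsilon$ and $W=O(\epsilon)$, so $H_\epsilon(u)=\Omega(1/\epsilon)$. Now apply Theorem 9. ∎

## 6 The Logistic Potential

### 6.1 The Rate for a Fixed Edge

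Theorem 9 lets $\gamma$ tend to zero first. For the logistic potential the slowdown also occurs when $\gamma$ is a constant. The upper bound below is essentially that of Bradley and Schapire (2007).

**Theorem 13.** *For $\phi(z)=\ln(1+e^{-z})$,*
$$\lim_{\gamma\to0}\gamma^2T(\epsilon,\gamma)=2\ln2\cdot\frac{1-\epsilon}{\epsilon}.$$
*Moreover there is an absolute constant $c>0$ such that, for all $\epsilon,\gamma\le c$,*
$$\frac{c}{\epsilon\gamma^2}\ \le\ T(\epsilon,\gamma)\ \le\ 1+\frac{4\ln2}{\epsilon\gamma^2}.$$

**Proof.** Here $g(z)=1/(1+e^z)$ and $\phi''=g(1-g)$. Both $\ln g$ and $\ln\phi''$ are $1$-Lipschitz.

*The limit.* Put $x=\mathbb Eg(Z)$ and $y=\mathbb Eg(Z)^2$. If $\operatorname{err}(Z)>\epsilon$ then $y>\epsilon/4$. For the normalised potential $\phi/\ln2$,
$$F(Z)=2\ln2\cdot\frac{x-y}{x^2}\le\frac{2\ln2}{4y}<\frac{2\ln2}{\epsilon}.$$
For every $u\in(\epsilon,1]$, this value is approached by putting mass slightly above $\epsilon$ at $0$ and the remaining potential in an atom at $z\to-\infty$. So $H_\epsilon=2\ln2/\epsilon$ on $(\epsilon,1]$, and Theorem 9 gives the limit.

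*The upper bound.* We return to the unnormalised $\phi$. The Lipschitz property gives
$$-\Lambda'(\alpha)\ge\frac W2\big((1+\gamma)e^{-\alpha}-(1-\gamma)e^{\alpha}\big).$$
Integrating up to the zero of the right-hand side shows that $L$ falls by at least $W(1-\sqrt{1-\gamma^2})$. While the error exceeds $\epsilon$, this is at least $\epsilon\gamma^2/4$. Initially $L=\ln2$.

*The lower bound: storing the potential.* We first move a constant amount of potential onto a set of mass about $\epsilon$. Take nested sets $B_1\supset\dots\supset B_n$, where $n\ge2$, with masses
$$b_1=\frac1{1+e^5},\qquad b_t=\frac{b_{t-1}}{2+e^{-a_t}}\quad(2\le t\le n).$$
Here $a_t=t$ for $t<n$, and $a_n=0$. In round $t$ the classifier is wrong exactly on $B_t$. Let $S_t$ be the sum of the first $t$ steps, so that $S_1=5$.

The first edge exceeds $\frac12$. After round $t-1$ the set $B_{t-1}$ carries exactly half the weight, because the line search stops where $\Lambda'=0$. Since $b_t\le b_{t-1}/2$, every later edge is also at least $\frac12$.

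During round $t\ge2$, when the total step has reached $S$, the set $B_{t-1}\setminus B_t$ has margin $S-2S_{t-1}$. As long as this margin is at most $-a_t$, the set has weight at least
$$(b_{t-1}-b_t)\,g(-a_t)=b_t,$$
which exceeds the weight of $B_t$. Hence $S_t>2S_{t-1}-a_t$, and
$$2^{-n}S_n\ \ge\ \tfrac52-\sum_{t\ge2}t2^{-t}\ =\ 1.$$
Also $b_n\ge c_02^{-n}$ for an absolute constant $c_0>0$, since $\sum_te^{-t}<\infty$.

Choose $n$ with $2\epsilon<c_02^{-n}\le4\epsilon$, and write $b=b_n$ and $s=S_n$. Then
$$b>2\epsilon,\qquad s\ge c_0/(4\epsilon),\qquad bs\ge c_0 .$$
The error has been at least $b$ throughout.

Let $Z$ be the margins now reached, and use parcels based on $Z$. The set $B_n$ has margin $-s$, and it and its complement each have weight $bg(-s)\in[b/2,b]$. Because $a_n=0$, every margin outside $B_n$ is positive, and there $\phi''\ge g/2$. Hence $C(Z)\ge b/4$. The function $G$ is decreasing, and
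$$G(0)\le2b,\qquad G(x)\ge\frac b4\ \ (x\le s+1),\qquad -G'(x)\ge\frac b{4e}\ \ (|x|\le1).$$
Since $\int_0^\infty G=L(Z)<1$, we also have
$$\sum_{j\ge0}G(js-1)\le e\,(G(0)+1/s)\le M_0b,\qquad\text{where }M_0:=e(2+1/c_0).$$

*The lower bound: spending it slowly.* Put $\beta:=8e\gamma$ and $d_0:=9eM_0\beta$. For small $\gamma$ we have $d_0\le\frac13$. Make the whole sample a brake, and release from it a portion of mass $\beta$, equally from both halves. A released portion moves up in every subsequent round.

Release another portion at the start of a round whenever the steps since the last release sum to at least $s$. Stop when $\lfloor1/(2\beta)\rfloor$ portions have been released and the next is due. The brake keeps mass at least $\frac12$.

Consider any of these rounds and any $\alpha\le2d_0$. The newest portion is at position at most $s+1$. The portion released $j$ releases earlier is at position at least $js-1$. Hence
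$$\frac{\beta b}4\ \le\ I(\alpha)\ \le\ M_0\beta b\ <\ \frac{d_0b}{8e}\ \le\ \frac14\big(G(-d_0)-G(d_0)\big),$$
so Lemma 6 applies inductively. The total weight is at most $G(-1)\le2eb$, so the edge is at least $\beta/(8e)=\gamma$.

The part of $B_n$ that lies in the brake has negative margin and mass at least $b/2>\epsilon$. Every step is at most $2d_0$. The number of rounds is therefore at least
$$\Big\lfloor\frac1{2\beta}\Big\rfloor\frac{s}{2d_0}=\Omega\Big(\frac1{\epsilon\gamma^2}\Big).\qquad∎$$

### 6.2 The Role of the Link

Potentials often arise by composing a proper loss for class probability estimation with the inverse of a link $\psi\colon(0,1)\to\mathbb R$. Let $w$ be minus the second derivative of the conditional Bayes risk of the proper loss. Reid and Williamson (2010, §4) show that
$$g(\psi(p))=(1-p)\,\frac{w(p)}{\psi'(p)}.$$
The *canonical* link has $\psi'=w$. It gives $g\le1$, and $g\to1$ at $-\infty$. By Corollary 12, every potential built from a canonical link therefore has $R(\epsilon)=\Omega(1/\epsilon)$. So the bounds of Mansour et al. (2022) for such losses cannot be improved to logarithmic ones.

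The logistic potential is log loss with its canonical link. Most of its slowness is due to the link.

**Corollary 14.** *No potential formed from log loss and a link with $\psi(1-p)=-\psi(p)$ is logarithmic. However, the link $\psi(p)=\operatorname{arsinh}\ln\frac p{1-p}$ gives the convex potential $\phi(z)=\ln(1+e^{-\sinh z})$, for which*
$$\lim_{\gamma\to0}\gamma^2T(\epsilon,\gamma)=O(\ln^2(1/\epsilon)).$$

**Proof.** Any such potential satisfies $e^{-\phi(z)}+e^{-\phi(-z)}=1$. If it were logarithmic then $0<\lambda_-\le\lambda\le\lambda_+<\infty$, by the proof of Theorem 11. The upper bound on $\lambda$ gives $\phi(z)\ge\phi(0)e^{-\lambda_+z}$ for $z\ge0$, so the identity gives $\phi(-z)=O(z)$. The lower bound on $\lambda$ makes $\phi(-z)$ grow exponentially, a contradiction.

For the second claim put $y=\sinh z$ and $q=1/(1+e^{y})$. Then
$$g=q\cosh z,\qquad \phi''=q\big((1-q)(1+y^2)-y\big)>0.$$
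The derivatives of $\phi$ up to order three are bounded on $[0,\infty)$ and are $O(\cosh z)$ on $(-\infty,0]$. Hence $\phi$ is a potential.

For $z\le0$ we have $\phi\le4g$ and $\phi''\le2g$. For $z\ge0$ we have $\phi\le2g$ and $\phi''\le g\cosh z\le(1+y^2)e^{-y}$. Treating $y\le2\ln(1/\epsilon)$ and $y>2\ln(1/\epsilon)$ separately gives
$$C\le(1+2\ln(1/\epsilon))\,W+O(\epsilon),\qquad W\ge L/4 .$$
So $H_\epsilon(u)=O(\ln(1/\epsilon)/u)$ for $u>\epsilon$, and Theorem 9 completes the proof. ∎

## 7 Conclusions

We have characterised three grades of the boosting property. A potential boosts exactly when it is unbounded. It is polynomial exactly when it grows at least like a power. It is logarithmic exactly when it satisfies the differential inequalities (9). For potentials with $\phi''(0)>0$, the rate $R(\epsilon)$ gives the exact leading constant as $\gamma\to0$. It equals $2\ln(1/\epsilon)$ for AdaBoost and $2\ln2\cdot(1-\epsilon)/\epsilon$ for the logistic potential.

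The lower bounds share a mechanism. A potential that discounts badly misclassified examples allows the weak learner to store loss where it attracts little weight, and then to give it back slowly. Such discounting is usually introduced for robustness to noise, and our results quantify its worst-case cost on clean data.

The results have two limits. First, for non-convex potentials our lower bounds concern a line search that stops at the first stationary point or, in Corollary 8, steps of bounded length. We have not treated a search for the global minimum along the line. For convex potentials the two searches give the same potential. Second, the weak learner is adversarial, as the definition of boosting requires. We do not know whether the logistic potential is equally slow when the weak learner must return the classifier of largest edge in a fixed class.

## References

J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. In *Advances in Neural Information Processing Systems 20*, 2007.

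N. Duffy and D. Helmbold. Potential boosters? In *Advances in Neural Information Processing Systems 12*, 1999.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

J. H. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29:1189–1232, 2001.

J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 28:337–407, 2000.

Y. Mansour, R. Nock and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*, 1999.

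M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.

R. E. Schapire. Drifting games. *Machine Learning*, 43:265–291, 2001.

R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

M. Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13:561–606, 2012.
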